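# STABILITY OF INDIVIDUAL Q-LEARNING IN NORMAL FORM GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual $Q$-learning divides each prediction error by the probability of the action played, so a single update can be arbitrarily large. The convergence theorem of Leslie and Collins (2005) therefore assumes that the value estimates stay bounded, and later authors have obtained boundedness by changing the algorithm. We prove that the unmodified algorithm is almost surely bounded under Boltzmann action selection at any temperature, and under a wider class of regular smooth best responses. This holds for any bounded rewards, any initial values, any behavior of the opponents, and any deterministic learning parameters tending to zero. Convergence follows, with no boundedness assumption, in $N$-player monotone and potential games, which include the 2-player zero-sum and partnership games. We also show that some restriction on the smooth best response is necessary: there is an admissible smoothing function for which the values diverge and the strategies have no limit.

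**Key words.** reinforcement learning, normal form games, stochastic approximation, stability, smooth best responses

**AMS subject classifications.** 93E35, 91A26, 68T05, 62L20

## 1. Introduction.

We will study the stability of individual $Q$-learning, a procedure suggested by Fudenberg and Levine (1998) for players who see only their own rewards. Each player estimates the value of each action and plays a smooth best response to these estimates. She then moves the estimate of the chosen action toward the reward, using a step equal to a learning parameter divided by the probability of that action. Leslie and Collins (2005, Proposition 4.2) proved that strategies converge to a Nash distribution in 2-player zero-sum games, and in 2-player partnership games with countably many Nash distributions. Their analysis is carried out under the standing assumption that the estimates remain bounded.

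The difficulty is that the step exceeds 1 when an unlikely action is played, and the estimate then overshoots the reward. This can make some action still less likely, and the next overshoot still larger. Under Boltzmann selection the variance of an update can be exponential in the size of the estimates, so stability criteria such as that of Borkar and Meyn (2000) do not apply. Coucheney, Gaujal, and Mertikopoulos (2015, section 4) identify the boundedness assumption as the obstacle to an unconditional theorem. They argue that expanding truncations do not remove it, and turn to a different algorithm.

The closest later results also change the update. Sayin et al. (2021) cap the step at 1, which makes boundedness immediate, and prove convergence in zero-sum Markov games. Donmez and Sayin (2024) use the same cap in zero-sum and potential polymatrix games. Cominetti, Melo, and Sorin (2010) and Chen et al. (2024) omit the division by the action probability, while Cai et al. (2023) and Fiegel et al. (2026) obtain convergence rates for mirror descent methods. To our knowledge, the stability of the original algorithm has remained open.

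We show that, for regular smooth best responses and bounded rewards, almost surely only finitely many overshoots occur (Proposition 3.6). The learning parameters need not be monotone or square summable. This removes the boundedness assumption from the convergence theorem, which we state for $N$ players and under weaker conditions on the learning parameters (Proposition 4.2). For general smooth best responses the assumption can fail (Proposition 5.2).

Section 2 describes the algorithm and defines regularity. Boundedness is proved in section 3 and applied to games in section 4. Section 5 gives the divergent example.

## 2. Individual $Q$-learning with regular responses.

There are $N$ players, and player $i$ has a finite action set $A^i$, mixed strategy set $\Delta^i$, and reward function $r^i$, extended multilinearly. Her smooth best response to a vector of values $Q^i$ is
$$\beta^i(Q^i)=\operatorname*{argmax}_{\pi^i\in\Delta^i}\{\langle\pi^i,Q^i\rangle+\tau v^i(\pi^i)\}.$$
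Here $\tau>0$, and $v^i:\Delta^i\to\mathbb R$ is an *admissible* smoothing function. This means that it is concave, it is $C^\infty$ with negative definite Hessian in the interior, and its slope tends to infinity at the boundary. Write $W^i(Q^i)$ for the value of the maximum. It is standard that $W^i$ is smooth and convex, that $\beta^i=\nabla W^i$ is completely mixed, and that $\nabla^2W^i$ has the constant vectors as its kernel. A *Nash distribution* is a joint strategy with $\pi^i=\beta^i(r^i(\cdot,\pi^{-i}))$ for all $i$.

Let $\mathcal F_n$ be the history before play $n$. Given $\mathcal F_n$, the players independently draw actions $a_n^i$ from $\beta^i(Q_n^i)$. Given also these actions, the reward $R_n^i$ has mean $r^i(a_n^1,\dots,a_n^N)$. We assume throughout that $|R_n^i|\le K$ for a constant $K$, which the players need not know. Starting from arbitrary values, they update by
$$Q^i_{n+1}(a)=Q^i_n(a)+\lambda_n\,\mathbb I_{\{a_n^i=a\}}\frac{R_n^i-Q_n^i(a)}{\beta^i(Q_n^i)(a)},\qquad a\in A^i,\tag{2.1}$$
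where the learning parameters $\lambda_n>0$ are deterministic.

The *gap* of action $a$ at values $Q$ is $g(Q,a)=\max_bQ(b)-Q(a)$.

**DEFINITION 2.1.** *A smooth best response $\beta$ is regular if there is $\Lambda\ge1$ such that, for all $Q,Q',a,a'$,*
$$g(Q,a)\ge\Lambda\{1+g(Q',a')\}\quad\Longrightarrow\quad\beta(Q)(a)\le\tfrac12\beta(Q')(a').$$

With $m$ actions, Boltzmann selection $\beta(Q)(a)\propto e^{Q(a)/\tau}$ satisfies
$$m^{-1}e^{-g(Q,a)/\tau}\le\beta(Q)(a)\le e^{-g(Q,a)/\tau},$$
so it is regular with $\Lambda=\max\{1,\tau\log 2m\}$. Probit selection maximizes the values after adding independent standard normal variables (see Hofbauer and Sandholm (2002)). It is regular because its probabilities lie between a constant times $e^{-(1+g)^2/2}$ and $e^{-g^2/4}$. The Tsallis function $v(\pi)=\sum_a\pi(a)^s/s$, with $0<s<1$, gives probabilities within constant factors of $(1+g)^{-1/(1-s)}$, and so also yields a regular response.

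## 3. Boundedness of the values.

We consider one player and drop the index $i$. We assume that $\beta$ is regular and that $\lambda_n\to0$. Nothing is assumed about the rewards except that they are bounded. Put
$$c_n(a)=\frac{\lambda_n}{\beta(Q_n)(a)},\qquad c_n=c_n(a_n).$$
Action $a$ is played with probability $\lambda_n/c_n(a)$, and
$$Q_{n+1}(a_n)=(1-c_n)Q_n(a_n)+c_nR_n.$$
Play $n$ is an *overshoot* if $c_n>1$. With $m=|A|$, this has conditional probability at most $m\lambda_n$.

Our aim is to show that overshoots eventually stop. This is clear if $m=1$, and follows from the Borel–Cantelli lemma if $\sum\lambda_n<\infty$. We therefore suppose that $m\ge2$ and that the clock $t_n=\sum_{k<n}\lambda_k$ tends to infinity. Dividing values and rewards by $\max\{K,1\}$ preserves regularity, so we also take $|R_n|\le1$. An overshoot then sends a value above 1 to at most 1, and a value below $-1$ to at least $-1$.

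We write $\mathbb E_n$ for expectation given $\mathcal F_n$. Statements about "large $n$" hold beyond a deterministic index, whatever the history. They therefore also hold at finite stopping times beyond that index. The letter $C$ denotes constants depending only on $m$ and $\beta$.

### 3.1. Single plays.

Let $M_n=\max_aQ_n(a)$, and call an action attaining this maximum a *leader*. Define the *size* of an action, and the increase in size at play $n$, by
$$u_n(a)=\log\max\{|Q_n(a)|,1\},\qquad J_n=\{u_{n+1}(a_n)-u_n(a_n)\}^+.$$

**LEMMA 3.1.** *There are $\alpha\in(0,1]$ and a deterministic sequence $\ell_n\to\infty$ such that the following hold for large $n$.*

(i) *If $c_n(a)>1$, then $g(Q_n,a)\ge\ell_n$ and $1/c_n(a)\le C\{\ell_n/g(Q_n,a)\}^\alpha$.*

(ii) *If $c_n\le1$ then $J_n=0$, and otherwise $J_n\le\log 2c_n$. Hence $\mathbb E_n[e^{J_n};c_n>1]\le2m\lambda_n$.*

(iii) *A leader has $c_n(a)\le C\lambda_n\le1/2$. If it is played when $M_n\ge4$, its new value lies between $(1-5c_n/4)M_n$ and $(1-3c_n/4)M_n$.*

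*Proof.* Comparison with one fixed pair $(Q,a)$ of gap $\Lambda(1+G)$ shows that the probabilities of actions with gap at most $G$ are bounded away from zero. The case $G=0$ gives the first claim of (iii), and the second follows from $|R_n|\le M_n/4$.

Repeated use of regularity shows that arbitrarily small probabilities occur. Thus
$$\ell_n=\inf\{g(Q,a):\beta(Q)(a)<\lambda_n\}$$
is finite, and it tends to infinity by the previous paragraph. Once $\ell_n\ge1$, some pair with gap at most $2\ell_n$ has probability below $\lambda_n$. By induction on $j\ge1$, every pair with gap at least $2\ell_n(2\Lambda)^j$ has probability at most $2^{-j}\lambda_n$. This proves (i), with $\alpha=\log2/\log2\Lambda$.

For (ii), the update is a convex combination if $c_n\le1$, and otherwise $|Q_{n+1}(a_n)|\le2c_ne^{u_n(a_n)}$. Each action therefore contributes at most $2\lambda_n$ to the expectation. □

### 3.2. A barrier lemma.

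By Lemma 3.1(i), an action overshoots at an appreciable rate only while its gap is comparable with $\ell_n$. This sequence may oscillate, so it could match the gaps for long periods. It is fixed in advance, however, and the next lemma shows that a deterministic sequence cannot keep pace with a random path in this way.

**LEMMA 3.2.** *Let $X_0=0,X_1,\dots$ be adapted to a filtration $\{\mathcal G_i\}$, and put $\xi_i=X_{i+1}-X_i$. Suppose there are $\theta,\delta\in(0,1)$, and deterministic numbers $\mu_i(x)\ge0$ with $\sum_{x\in\mathbb Z}\mu_i(x)\le\Gamma$ for every $i$, such that*
$$\mathbb E[e^{\theta\xi_i}\mid\mathcal G_i]\le1+\mu_i(\lfloor X_i\rfloor),\qquad\mathbb P(\xi_i\le-1\mid\mathcal G_i)\ge\delta.\tag{3.1}$$
*Then, for each $\gamma>0$, $\mathbb P(\max_{i\le I}X_i>\gamma I)\to0$ as $I\to\infty$, at a rate depending only on $\theta,\delta,\Gamma,\gamma$.*

*Proof.* For an integer $z$ put
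$$\phi_i=\{1-e^{\theta(X_i-z)}\}^+,\qquad h_i(z)=\sum_{x<z}\mu_i(x)e^{-\theta(z-x-1)},\qquad\delta_0=\delta(1-e^{-\theta}).$$
When $X_i<z$, the two hypotheses give
$$\mathbb E[\phi_{i+1}\mid\mathcal G_i]\ge\max\{\phi_i-h_i(z),\delta_0\}\ge\phi_ie^{-h_i(z)/\delta_0}.$$
The second inequality holds because $h\mapsto\phi_ie^{-h/\delta_0}$ has slope below $-1$ as long as it exceeds $\delta_0$. Hence $\phi_i\exp\{\sum_{l<i}h_l(z)/\delta_0\}$ is a submartingale.

Let $H(z)=\sum_{i<I}h_i(z)$ and $\Gamma_1=\Gamma/(1-e^{-\theta})$, so that $\sum_zH(z)\le\Gamma_1I$. Call $z$ a *barrier* if $H(z)\le2\Gamma_1/\gamma$. At most $\gamma I/2$ integers fail to be barriers. Suppose that $z$ is a barrier and that $X\le z-1$ at some stopping time. By optional stopping, the process then stays below $z$ until time $I$ with conditional probability at least
$$\delta_1=(1-e^{-\theta})e^{-2\Gamma_1/(\gamma\delta_0)}.$$

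Choose the lowest barrier at least 1 above the current position, wait until it is reached or passed, and repeat. The probability of passing $r$ chosen barriers by time $I$ is at most $(1-\delta_1)^r$. If fewer are passed, then
$$\max_{i\le I}X_i\le\gamma I/2+r\Big(2+\max_{i<I}\xi_i^+\Big).$$
By (3.1), the last maximum exceeds $\sqrt I$ with probability at most $I(1+\Gamma)e^{-\theta\sqrt I}$. Let $I\to\infty$ and then $r\to\infty$. □

### 3.3. Periods with a large leader.

While $M_n\ge4$ the size of the leader falls, although the other sizes may rise. To compare these effects we weight the sizes by rank. Let $\omega=1/(8m)$. For a set $S$ of $j$ actions whose sizes are $u_k^{(1)}\ge\dots\ge u_k^{(j)}$, put
$$V_k(S)=\sum_{l=1}^j\omega^{l-1}u_k^{(l)},\qquad\kappa_j=\tfrac12\omega^{j-1}.$$
As a function of any one size, $V_k(S)$ is increasing with slope between $\omega^{j-1}$ and 1. We say that $S$ *leads* at time $k$ if it contains a leader and $M_k\ge4$.

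Fix a starting time $n$, and let $\zeta_S$ be the first $k\ge n$ at which $S$ does not lead. The *$T$-block* starting at $n$ ends at the first $n'$ with $t_{n'}-t_n\ge T$. For large $n$ its clock length is at most $T+1$. An event holds *with high probability* if, for each $\varepsilon>0$, its probability given $\mathcal F_n$ is at least $1-\varepsilon$ whenever $T\ge T_0(\varepsilon)$ and $n\ge n_0(\varepsilon,T)$.

Let $U_{n,k}=\sum_{n\le l<k}J_l$. By Lemma 3.1(ii), $\exp\{U_{n,k}-2m(t_k-t_n)\}$ is a supermartingale. The maximal inequality, and union bounds using Lemma 3.1(i) and (ii), show that with high probability, throughout the block,
$$U_{n,k}\le2m(t_k-t_n)+\sqrt T,\qquad J_k\le\sqrt T,\qquad\text{no overshoot has gap at least }e^T\ell_k.\tag{3.2}$$

Let $L_k$ be the total of all decreases in the sizes of actions in $S$ between times $n$ and $k$. For $l<\zeta_S$, choose a leader $a_l^*\in S$ by a fixed rule. The martingale with increments $c_l\mathbb I_{\{a_l=a_l^*\}}-\lambda_l$, stopped at $n'\wedge\zeta_S$, has variance at most $C(T+1)\sup_{l\ge n}\lambda_l$. Each play of $a_l^*$ lowers its size by at least $3c_l/4$. Therefore, for each fixed $T$, with conditional probability tending uniformly to 1 as $n\to\infty$,
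$$L_k\ge\tfrac12(t_k-t_n)-1\qquad\text{for }n\le k\le n'\wedge\zeta_S.\tag{3.3}$$

**LEMMA 3.3.** *Let $S$ have $j\ge1$ elements and let $\gamma>0$. With high probability,*
$$Z_k:=V_k(S)-V_n(S)+\kappa_j(t_k-t_n)\le\gamma T\qquad\text{for }n\le k\le n'\wedge\zeta_S.\tag{3.4}$$

*Proof.* We use induction on $j$, assuming the result for all smaller nonempty sets. Let $D=4m\omega^{1-m}$, and let
$$\bar u=V_n(S)/(1+\omega+\dots+\omega^{j-1})$$
be the weighted mean size at the start of the block. Call play $k$ of the block *resonant* if $|\log\ell_k-\bar u|\le3mDT$.

*Step 1. With high probability, either (3.4) holds or some resonant play is an overshoot.*

We may assume (3.2) and (3.3), so that $U_{n,n'}\le3mT$ for large $T$. If $L_k>DT$, then
$$V_k(S)-V_n(S)\le3mT-\omega^{j-1}DT\le-mT,$$
and so $Z_k\le0$. We therefore need consider only the initial segment of times $k\le n'\wedge\zeta_S$ for which $L_k\le DT$. On this segment each size in $S$ is within $DT$ of its starting value. There are two cases.

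First suppose that, at time $n$, consecutive ranked sizes in $S$ differ by at most $2DT$. This case includes $j=1$. While $S$ leads, an action $a\in S$ with $Q_k(a)\le1$ has gap between $M_k/2$ and $M_k+|Q_k(a)|$. The logarithm of this gap is thus within $2mDT$ of $\bar u$. If $a$ overshoots, its gap is at least $\ell_k$. So either the play is resonant, or the gap is at least $e^T\ell_k$, which (3.2) excludes.

In the absence of resonant overshoots, then, only values above 1 can overshoot. Afterward they remain at most 1, so each action in $S$ overshoots at most once. By (3.2) and (3.3), $Z_k\le m\sqrt T+1$, which gives (3.4) for large $T$.

In the second case, $S$ splits into nonempty sets $S^+$ and $S^-$ such that each initial size in $S^+$ exceeds each in $S^-$ by more than $2DT$. Every size in $S^+$ exceeds every size in $S^-$ throughout our segment. With $p=|S^+|$, we therefore have
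$$V_k(S)=V_k(S^+)+\omega^pV_k(S^-).$$

Let $\sigma=\zeta_{S^-}\wedge n'$. Before $\sigma$, all values in $S^+$ are below $-4$. An overshoot sends such a value to at least $-1$. If the new time is still in the segment, the new value must exceed all those in $S^-$, so $S^-$ ceases to lead. Hence $V(S^+)$ rises by at most $\sqrt T$ up to $\sigma$. Since $\omega^p\kappa_{j-p}=\kappa_j$, the induction hypothesis for $S^-$ gives, with high probability,
$$Z_k\le\gamma T/3+\sqrt T\qquad\text{for }k\le\sigma\text{ in the segment}.$$

If the segment continues beyond $\sigma$, then $S^+$ leads at $\sigma$. A leader remains positive after the next play, by Lemma 3.1(iii), so within the segment $S^+$ continues to lead as long as $S$ does. Apply the induction hypothesis to $S^+$, and the first bound of (3.2) to $S^-$, both from time $\sigma$. With high probability, on the rest of the segment,
$$Z_k-Z_\sigma\le(\kappa_j-\kappa_p+2m\omega^p)(t_k-t_\sigma)+\gamma T/3+\sqrt T.$$
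As $\kappa_p-2m\omega^p=\omega^{p-1}/4\ge\kappa_j$, Step 1 is proved.

*Step 2. Resonant overshoots can be neglected over longer blocks.*

Fix $\gamma$ and a large $T$, and condition on $\mathcal F_n$. Let $n=k_0<k_1<\cdots$ be the endpoints of consecutive $T$-blocks, and put
$$X_i=Z_{k_i\wedge\zeta_S}-2\gamma Ti,\qquad U^{(i)}=U_{k_i,k_{i+1}}.$$
We verify (3.1) for large $n$, with $\mathcal G_i=\mathcal F_{k_i}$ and $\theta=1/T$. If $\zeta_S\le k_i$, then $\xi_i=-2\gamma T$ and both conditions hold. Suppose that $\zeta_S>k_i$. We always have $\xi_i\le U^{(i)}+T$, and we divide $\mathbb E_{k_i}e^{\xi_i/T}$ into three parts.

(a) Outcomes on which the block satisfies (3.4) contribute at most $e^{-\gamma}$.

(b) The exceptional event of Step 1 has probability at most $\varepsilon$. Jensen's inequality gives $\mathbb E_{k_i}e^{2U^{(i)}/T}\le e^{6m}$ for $T\ge2$. By the Cauchy–Schwarz inequality, this event contributes at most $\sqrt\varepsilon\,e^{3m+1}$. We take $T$ large enough that this is at most $1-e^{-\gamma}$.

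(c) For each resonant play $k$, successive conditioning and Lemma 3.1(ii) give
$$\mathbb E_{k_i}[e^{\xi_i/T};c_k>1]\le e\,\mathbb E_{k_i}[e^{U^{(i)}};c_k>1]\le C_T\lambda_k,\qquad C_T=2me^{1+2m(T+1)}.$$

On $\{\zeta_S>k_i\}$, the difference $V_{k_i}(S)-X_i$ is nonrandom given $\mathcal F_n$. Thus $X_i$ determines which plays of the block are resonant. Let $\mu_i(x)$ be the sum of $C_T\lambda_k$ over those plays that are resonant for some value of $X_i$ in $[x,x+1)$. Each play is counted for at most $12mDT+2$ integers $x$. Hence $\sum_x\mu_i(x)$ is bounded in terms of $m$ and $T$, and the first condition of (3.1) holds.

The block contains no overshoot with probability at least $\prod_k(1-m\lambda_k)\ge e^{-2m(T+1)}$. If (3.3) also holds for the block, then $\xi_i\le1-2\gamma T\le-1$. So the second condition holds for large $n$, with $\delta=e^{-2m(T+1)}/2$.

Now keep $T$ fixed. A $T'$-block is covered by $I=\lceil T'/T\rceil$ consecutive $T$-blocks. By Lemma 3.2 and a union bound, with probability tending uniformly to 1 as $T'\to\infty$,
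$$\max_{i\le I}X_i\le\gamma I\qquad\text{and}\qquad\max_{i<I}U^{(i)}\le\sqrt I.$$
For large $T'$ and all $k\le\zeta_S$ in the $T'$-block, we then have
$$Z_k\le\gamma I+2\gamma TI+\sqrt I+T\le4\gamma T'.$$
Since $\gamma$ was arbitrary, the induction is complete. □

From now on write $V_k=V_k(A)\ge0$, and let $\log^+x=\log\max\{x,1\}$.

**LEMMA 3.4.** *There are constants $C_1$ and $\eta\in(0,\omega^{m-1}]$ such that, for large $n$, the first time $\zeta\ge n$ with $M_\zeta<4$ is almost surely finite, and*
$$\mathbb E_nV_\zeta\le V_n+C_1-\eta\log^+M_n.$$

*Proof.* Take $S=A$ in Lemma 3.3, so that $\zeta_S=\zeta$. The variables $Z^+_{n'\wedge\zeta}/T\le1+U_{n,n'}/T$ have uniformly bounded conditional second moments. We can therefore fix $T$ such that $\mathbb E_nZ_{n'\wedge\zeta}\le\kappa_mT/2$ for all large $n$.

Sum this bound over those of the first $i$ consecutive blocks that start before $\zeta$. There are at most $1+(t_{k_i\wedge\zeta}-t_n)/T$ of them, so
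$$\mathbb E_nV_{k_i\wedge\zeta}+\tfrac12\kappa_m\,\mathbb E_n[t_{k_i\wedge\zeta}-t_n]\le V_n+\tfrac12\kappa_mT.$$
Since $t_k\to\infty$, $\zeta$ is almost surely finite, and Fatou's lemma gives the same inequality at $\zeta$. Finally, Lemma 3.1(iii) gives $M_{k+1}\ge e^{-C\lambda_k}M_k$ before $\zeta$. Hence $t_\zeta-t_n\ge(\log^+M_n-\log4)/C$. □

### 3.4. Periods without a large leader.

When $M_n<4$, an action with a very negative value may wait a long time and then overshoot by an enormous factor. We show that its value usually returns to its former size before any other action is affected.

**LEMMA 3.5.** *There is a constant $C_2$ with the following property. Let $n$ be large, suppose that $M_n<4$, and let $\nu\ge n$ be the first overshoot from time $n$. Then there is a stopping time $n^+$ such that, almost surely on $\{\nu<\infty\}$, we have $\nu<n^+<\infty$ and $M_{n^+}<4$. Moreover,*
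$$\mathbb E_n[V_{n^+}+C_2+1;\ \nu<\infty]\le V_n+C_2.$$

*Proof.* Put $G_a=e^{u_n(a)}$ and $\ell_*=\inf_{k\ge n}\ell_k$, and take $n$ so large that $\ell_*\ge20$. Up to time $\nu$, all values are below 4 and no size increases. The action $a=a_\nu$ therefore has $Q_\nu(a)\le4-\ell_*$, so $G_a\ge\ell_*-4$, and it has $Q_{\nu+1}(a)\ge-1$.

Let $\sigma$ be the first $k>\nu$ at which either $Q_k(a)\le G_a$ or a second overshoot has been completed. For $\nu<k<\sigma$, action $a$ is the leader and all other values are below 4. Write $y_k=\log\{Q_k(a)/G_a\}$ whenever $Q_k(a)>0$. Put $\Xi=y_{\sigma-1}+J_{\sigma-1}$ if play $\sigma-1$ is a second overshoot, and $\Xi=0$ otherwise. Then $V_\sigma\le V_n+\Xi$. We claim that $\sigma$ is almost surely finite on $\{\nu<\infty\}$, and that
$$\mathbb E_n[\Xi;\ \nu<\infty]\le C_2.\tag{3.5}$$

It suffices to fix $a$ with $G=G_a\ge16$ and consider the event $a_\nu=a$. A play $k$ with $\nu<k<\sigma$ makes a conditional expected contribution to $\Xi$ of at most
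$$\sum_{b:\,c_k(b)>1}\frac{\lambda_k}{c_k(b)}\{y_k+\log2c_k(b)\}\le C\lambda_k(1+y_k)\sum_{b:\,c_k(b)>1}c_k(b)^{-1/2}.\tag{3.6}$$
Call $k$ *slow* if $\ell_k>2G$. The set of slow plays is determined at time $n$.

Suppose $k$ is not slow. Each $b\ne a$ has gap at least $Ge^{y_k}/2$, so by Lemma 3.1(i) the bound (3.6) is at most $C\lambda_kf_k$, where $f_k=e^{-\alpha y_k/4}$. For all $\nu<k<\sigma$, Lemma 3.1(iii) gives
$$f_k\le f_{k+1}\le2,\qquad\mathbb E_k[f_{k+1}-f_k]\ge\tfrac{3\alpha}{16}\lambda_kf_k.$$
Thus $\sum_{\nu<k<\sigma}\lambda_kf_k$ has bounded expectation, which deals with these plays. It also shows that $\sigma$ is finite, since $f_k$ is positive and nondecreasing and $\sum\lambda_k=\infty$.

If $k$ is slow, (3.6) is at most $C\lambda_kQ_k(a)/G$. Define
$$d_k=\mathbb E_n[(-Q_k(a)-1)^+;\ k\le\nu],\qquad p_k=\mathbb E_n[Q_k(a);\ \nu<k<\sigma,\ a_\nu=a],$$
and let $s_k$ be the sum of $\lambda_l$ over slow plays $n\le l<k$.

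A play of $a$ with $c_k\le1$ multiplies $(-Q_k(a)-1)^+$ by at most $1-c_k$, so $d_{k+1}\le d_k$. At a slow play $k\le\nu$, the gap of $a$ is at most $G+4<\ell_k$, so $c_k(a)\le1$. For slow $k$ we therefore have $d_{k+1}\le(1-\lambda_k)d_k$. Hence $d_k\le Ge^{-s_k}$.

If $k\le\nu$ and $c_k(a)>1$, then $a$ overshoots with probability $\lambda_k/c_k(a)$. Its new value is then at most $c_k(a)\{1-Q_k(a)\}\le2c_k(a)\{-Q_k(a)-1\}$. Together with Lemma 3.1(iii), this gives
$$p_{k+1}\le(1-3\lambda_k/4)p_k+2\lambda_kd_k.$$
Since $p_n=0$, induction yields $p_k\le4Ge^{-s_k/4}$. The slow plays therefore contribute at most $C\sum_{k\text{ slow}}\lambda_ke^{-s_k/4}$, which is bounded by a constant. This proves (3.5).

At time $\sigma$, either $M_\sigma\ge\sqrt{G_a}$, or there has been no second overshoot and $-1\le Q_\sigma(a)<\sqrt{G_a}$. In the latter case $V_\sigma\le V_n-\frac12\omega^{m-1}\log G_a$. In both cases,
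$$V_\sigma-\eta\log^+M_\sigma\le V_n+\Xi-\tfrac12\eta\log(\ell_*-4).$$
Let $n^+$ be the first $k\ge\sigma$ with $M_k<4$, with $n^+=\infty$ if $\nu=\infty$. Apply Lemma 3.4 at $\sigma$. The result follows once $n$ is so large that $\frac12\eta\log(\ell_*-4)\ge C_1+C_2+1$. □

Our first main result now follows from a drift argument along stopping times, of the kind used by Meyn and Tweedie (1994).

**PROPOSITION 3.6.** *Suppose a player uses (2.1) with a regular smooth best response and deterministic learning parameters $\lambda_n\to0$. For any initial values and any uniformly bounded reward process, almost surely she makes only finitely many overshoots, and her values remain bounded.*

*Proof.* Lemma 3.4 provides a finite stopping time $\sigma_0$, beyond any required deterministic index, with $M_{\sigma_0}<4$. Let $\sigma_{i+1}=\sigma_i^+$ as in Lemma 3.5, with $\sigma_{i+1}=\infty$ if $\sigma_i=\infty$. Put $\Phi_i=V_{\sigma_i}+C_2+1$ if $\sigma_i<\infty$, and $\Phi_i=0$ otherwise. Then
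$$\mathbb E[\Phi_{i+1}\mid\mathcal F_{\sigma_i}]\le\Phi_i-\mathbb I_{\{\sigma_i<\infty\}},$$
so $\sum_i\mathbb P(\sigma_i<\infty\mid\mathcal F_{\sigma_0})\le\Phi_0<\infty$. Almost surely there is a last finite $\sigma_i$. From that time there are no overshoots, and no size increases. □

The proposition concerns each player separately, so the players may use different learning parameters. For regular responses and bounded rewards, it therefore also verifies the boundedness hypothesis in the results of Leslie and Collins (2005, section 5) on player-dependent learning rates.

## 4. $N$-player games.

We now suppose that the players share learning parameters satisfying
$$\sum_n\lambda_n=\infty,\qquad\sum_ne^{-c/\lambda_n}<\infty\quad\text{for every }c>0.\tag{4.1}$$
The second condition implies $\lambda_n\to0$. It is weaker than the condition $\sum\lambda_n^2<\infty$ of Leslie and Collins (2005), and holds whenever $\lambda_n\log n\to0$.

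We consider two classes of games, each defined using weights $w_i>0$. A game is *weighted monotone* if, for all joint strategies $\pi,\tilde\pi$,
$$\sum_iw_i\langle\pi^i-\tilde\pi^i,\ r^i(\cdot,\pi^{-i})-r^i(\cdot,\tilde\pi^{-i})\rangle\le0.$$
Two-player zero-sum games and zero-sum polymatrix games satisfy this with equality. A game is a *weighted potential game* if there is a function $P$ such that, for each $i$, $w_ir^i-P$ does not depend on the action of player $i$. Partnership games, in which all players have the same reward function, are examples.

**LEMMA 4.1.** *Assume (4.1). Almost surely on the event that the values are bounded, their limit set is a compact, connected, invariant, and internally chain-transitive set of the ODE*
$$\dot q^i=f^i(q):=r^i(\cdot,\beta^{-i}(q))-q^i.\tag{4.2}$$

*Proof.* Write (2.1) as $Q_{n+1}=Q_n+\lambda_n\{f(Q_n)+e_n\}$. For each integer $j$, the variables $e_n\mathbb I_{\{\|Q_n\|\le j\}}$ are bounded martingale differences. Benaïm (1999, Proposition 4.4) shows that, for such variables and under (4.1), the $\lambda$-weighted partial sums over the $T$-block starting at $n$ tend uniformly to zero as $n\to\infty$, almost surely for every $T$. On a bounded path, the same therefore holds for $e_n$. The field $f$ is smooth with linear growth, and for a bounded path with this noise property the stated conclusion is given by Benaïm (1999, Proposition 4.1 and Theorem 5.7). □

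The Lyapunov functions used below are known. For monotone games see Gao and Pavel (2021), Leonardos, Piliouras, and Spendlove (2021), and Hussain, Belardinelli, and Piliouras (2023). For potential games see Hofbauer and Hopkins (2005) and Coucheney, Gaujal, and Mertikopoulos (2015). Proposition 3.6 is what allows them to be applied unconditionally to (2.1).

**PROPOSITION 4.2.** *Suppose all players use (2.1) with regular smooth best responses, bounded rewards, arbitrary initial values, and learning parameters satisfying (4.1). Then almost surely the values are bounded, and the following hold.*

(i) *In a weighted monotone game, the strategies converge to the unique Nash distribution.*

(ii) *In a weighted potential game, the limit set of the strategies is a connected set of Nash distributions. If there are countably many Nash distributions, the strategies converge to one of them.*

*Without regularity, (i) and (ii) hold almost surely on the event that the values are bounded.*

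*Proof.* By Proposition 3.6, it is enough to prove the last statement. Let $\mathcal L$ be the limit set in Lemma 4.1, and write $\pi^i=\beta^i(q^i)$.

(i) Let $\tilde\pi$ be a Nash distribution, which exists by Brouwer's theorem, and put $\tilde q^i=r^i(\cdot,\tilde\pi^{-i})$. Define
$$\Psi(q)=\sum_iw_i\{W^i(q^i)-W^i(\tilde q^i)-\langle\tilde\pi^i,q^i-\tilde q^i\rangle\}\ge0.$$
Monotonicity and the convexity of $W^i$ give, along (4.2),
$$\dot\Psi=\sum_iw_i\langle\pi^i-\tilde\pi^i,\ r^i(\cdot,\pi^{-i})-q^i\rangle\le-\sum_iw_i\langle\pi^i-\tilde\pi^i,\ q^i-\tilde q^i\rangle\le-\Psi.$$
Thus $\Psi$ vanishes on every compact invariant set. Its gradient also vanishes there, which means that $\pi=\tilde\pi$. Applied to $\mathcal L$ this proves convergence, and applied to rest points it proves uniqueness.

(ii) Define
$$\Psi(q)=-P(\pi)+\sum_iw_i\{\langle\pi^i,q^i\rangle-W^i(q^i)\}.$$
Its gradient in $q^i$ is $-w_i\nabla^2W^i(q^i)f^i(q)$, so
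$$\dot\Psi=-\sum_iw_i\langle f^i,\nabla^2W^if^i\rangle\le0.$$
Equality holds exactly on the set $\mathcal E$ where every $f^i(q)$ is a constant vector. This is both the critical set of $\Psi$ and the set where $\pi$ is a Nash distribution. It is closed and invariant, since on $\mathcal E$ the flow only adds constants to each $q^i$. By Sard's theorem, $\Psi(\mathcal E)$ has empty interior.

Benaïm (1999, Proposition 6.4) considers a continuous function that is constant along orbits in a compact invariant set and strictly decreasing along all other orbits. If its values on that set have empty interior, the set contains every internally chain-transitive set. Applying this to the flow on $\mathcal L$ and the set $\mathcal E\cap\mathcal L$ gives $\mathcal L\subset\mathcal E$. The limit set of the strategies is the connected set $\beta(\mathcal L)$, and if it is countable it is a single point. □

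## 5. A smooth best response for which learning fails.

We now show that admissibility of the smoothing function cannot replace regularity. The example resembles Boltzmann selection with a temperature that falls as the values spread apart. We write $\asymp$ for equality up to positive constant factors.

**LEMMA 5.1.** *On three actions, with $\tau=1$, there are an admissible smoothing function and a positive function $\vartheta=\vartheta(Q)$ such that, with $g_a=g(Q,a)$,*
$$\beta(Q)(a)\asymp e^{-g_a/\vartheta}+\frac{\vartheta}{\sqrt{1+g_a}},\qquad e^{-6}\le\vartheta\exp\Big(\sum_b\sqrt{g_b}\Big)\le1.\tag{5.1}$$

*Proof.* For $z\in(-\infty,1)^3$ put
$$\vartheta=\exp\Big(-\sum_a\sqrt{1-z_a}\Big),\qquad F(z)=\vartheta+\vartheta\log\sum_ae^{z_a/\vartheta}.$$
Let $p(a)\propto e^{z_a/\vartheta}$ be a probability vector, with entropy $H(p)$. The expression defining $F$ is jointly convex in $(z,\vartheta)$, and its derivative in $\vartheta$ is $1+H(p)$. As a function of $z$, $\vartheta$ has positive definite Hessian, and hence so does $F$. Also
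$$\frac{\partial F}{\partial z_a}=p(a)+\frac{\{1+H(p)\}\vartheta}{2\sqrt{1-z_a}}>0.\tag{5.2}$$

We have $F>0$ when $\max_az_a=0$, and $F<0$ when $\max_az_a=-3$. The equation $F(Q-W(Q)\mathbf 1)=0$ therefore defines a smooth function $W$, with $0<W(Q)-\max_aQ(a)<3$ and $W(Q+s\mathbf 1)=W(Q)+s$. Implicit differentiation gives
$$\nabla W=\frac{\nabla F}{\langle\nabla F,\mathbf 1\rangle},\qquad\langle h,\nabla^2Wh\rangle=\frac{\langle\hat h,\nabla^2F\,\hat h\rangle}{\langle\nabla F,\mathbf 1\rangle},\qquad\hat h=h-\langle\nabla W,h\rangle\mathbf 1.$$
Thus $\nabla W$ is completely mixed, and $\nabla^2W$ is positive definite modulo constants.

Put $v(\pi)=\inf_Q\{W(Q)-\langle\pi,Q\rangle\}$, a concave function from the simplex to $[0,3]$. For interior $\pi$, the function being minimized is coercive modulo constants. Hence $\nabla W$ is a diffeomorphism from the vectors of sum zero onto the interior of the simplex, and its inverse is $-\nabla v$. It follows that $v$ is admissible and that $\beta=\nabla W$.

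At $z=Q-W(Q)\mathbf 1$ we have $\sqrt{1+g_a}\le\sqrt{1-z_a}\le\sqrt{g_a}+2$, $p(a)\asymp e^{-g_a/\vartheta}$, and $\langle\nabla F,\mathbf 1\rangle\asymp1$. So (5.1) follows from (5.2). □

Let player 1 use this response, with actions $0,1,2$. Whatever player 2 does, action 0 pays 0, and actions 1 and 2 pay independent rewards uniform on $[-2,-1]$. Giving player 2 the opposite reward, or the same reward, makes this a zero-sum game or a partnership game. In either case the Nash distribution is unique.

**PROPOSITION 5.2.** *Suppose that $\lambda_n\to0$ and $\inf_nn^\rho\lambda_n>0$ for some $\rho\in(0,1)$. Let player 1 start from the values $(0,-3,-G_0)$. With probability tending to 1 as $G_0\to\infty$, her values are unbounded and her strategy does not converge.*

*Proof.* The value of action 0 is always 0. We say that the process is *at stage $G$* at time $n$ if $n\le B:=e^{\sqrt G}$, one of the other two values equals $-G$, and the remaining value $x$ lies in $[-\sqrt G,-3]$. Call the corresponding actions *deep* and *shallow*. We show that, for large $G$, with conditional probability $1-O(G^{-1/4})$ the process reaches a stage $G'\ge G^2$ with these roles exchanged.

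Fix $\varepsilon>0$ with $\rho(1+2\varepsilon)<1-3\varepsilon$. For large $G$,
$$\lambda_k\ge B^{-1+3\varepsilon}\qquad\text{for all }k\le B^{1+2\varepsilon}.\tag{5.3}$$
Every time considered below is at most $5B^{1+\varepsilon}$, so (5.3) applies.

*The shallow value is thrown upward.* No value changes until action 1 or 2 is played. By (5.1), the shallow action has probability between $B^{-1-\varepsilon/2}$ and $O(B^{-1})$. The probability of the deep action is $O(G^{-1/4})$ times this. Except with probability $O(G^{-1/4})$, the shallow action is therefore played first, after a wait of between $G$ and $B^{1+\varepsilon}$ plays. Its step $c_k$ is at least a constant times $B^{3\varepsilon}$ and at most $B^{1+\varepsilon/2}$. Since $1\le R_k-x\le\sqrt G$, its new value lies in $[1,B^2]$.

*It descends to just below zero.* While $x\ge0$ the shallow action is a leader, so its probability is at least a constant $p_0>0$. Since the time is now at least $G$, its steps satisfy $B^{-1+3\varepsilon}\le c_k\le1/4$. Each play of it multiplies $x+1$ by at most $1-c_k$. Hence $x$ becomes negative within $\lceil B^{1-2\varepsilon}\rceil$ such plays, and its first negative value is at least $-1/2$. By Markov's inequality this takes at most $B$ plays of the game, except with probability $O(B^{-2\varepsilon})$. Meanwhile the deep action has probability $O(B^{-1}G^{-1/2})$ at each play, so it is played during this period with probability $O(G^{-1/2})$.

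We also need $x$ to avoid $(-w,0)$, where $w=B^{-1+\varepsilon}$. Each new value is uniform on an interval of length $c_k$, so it falls in $(-w,0)$ with probability at most $B^{-2\varepsilon}$. A negative value is possible only when $(1-c_k)x<2c_k$, and then $x<1$ and the new value is below $x/2$. Moreover, once $0\le x\le w$, the next value is at most $w-c_k\le-w$. There are thus at most $2+\log_2B$ opportunities to enter $(-w,0)$, with total probability $O(B^{-2\varepsilon}\log B)$.

*It is thrown downward.* Now $-1/2\le x\le-w$, so $\vartheta\asymp B^{-1}$ and $e^{-|x|/\vartheta}\le e^{-B^\varepsilon}$. By (5.1), the shallow and deep actions have probabilities of order $B^{-1}$ and $B^{-1}G^{-1/2}$, respectively. Except with probability $O(G^{-1/2})$, the shallow action is played first, within $B^{1+\varepsilon}$ plays. Since $R_k-x\le-1/2$, its new value is $-G'$, where $G'$ is at least a constant times $B^{3\varepsilon}$. In particular $G'\ge G^2$. The other value, $-G$, lies in $[-\sqrt{G'},-3]$, and the time is below $e^{\sqrt{G'}}$. The process is therefore at stage $G'$.

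The process starts at stage $G_0$, so the probability that any stage fails is $O(\sum_{j\ge0}G_0^{-2^j/4})$, which tends to zero. If no stage fails, the values are unbounded. The probability of action 1 is then at least $p_0$ infinitely often, and also has lower limit zero. □

The learning parameters $(n+100)^{-0.9}$ used in the experiments of Leslie and Collins (2005) satisfy these hypotheses. Their boundedness assumption therefore cannot be deleted for the full class of smoothing functions that they allow.

## 6. Conclusion.

We have shown that individual $Q$-learning needs no cap or truncation when the smooth best response is regular, as Boltzmann, probit, and Tsallis responses are. For every deterministic sequence of learning parameters tending to zero, overshoots almost surely cease, whatever the opponents do. The convergence theorem of Leslie and Collins (2005) then holds without its boundedness assumption, without square summability, and in $N$-player monotone and potential games. For a general admissible smoothing function, both boundedness and convergence can fail.

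The proof uses bounded rewards, and we have not treated unbounded reward noise. Nor have we shown that regularity is the weakest condition under which the algorithm is stable.
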